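# One thin constraint gives polylogarithmic oracle complexity for strongly monotone bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone equilibrium problems with a Lipschitz diagonal gradient over the common fixed points of finitely many nonexpansive mappings of a real Hilbert space. Call a mapping *thin* if, for some $m$ and $\mu>0$, every $m$-dimensional disc of radius $r$ contains a point that the mapping moves by at least $\mu r$. Suppose that one constraint mapping is thin and that a ball containing the solution is known. We give a splitting algorithm that reduces all fixed point residuals, and the equilibrium gap on that ball, to $\varepsilon$. As $\varepsilon\to0$, it uses $(\log\frac1\varepsilon)^{O(\log 2m)}$ evaluations of the thin mapping and $O(m^2\log\frac1\varepsilon)$ evaluations of each of the others. The bounds do not depend on the dimension, and the constraints need neither smoothness nor an error bound. For deterministic methods that tolerate a small inconsistency of the constraints, thinness is also necessary: without it the worst-case cost is at least $2/\varepsilon-1$. Every nonexpansive Urysohn operator with a square integrable Lipschitz kernel is thin.

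**Keywords.** Bilevel Equilibria, Nonexpansive Mapping, Galerkin Method, Oracle Complexity, Urysohn Equation

**Mathematics Subject Classification:** 47H09; 65K15; 65R20; 90C60

## 1 Introduction

Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a real Hilbert space $\mathcal H$, and let $f$ be a strongly monotone equilibrium bifunction on $\mathcal H$. We are concerned with the number of evaluations needed to solve

$$\text{Find } x^*\in S:=\bigcap_{j}Fix(T_j):\quad f(x^*,y)\ge0\quad\forall y\in S. \qquad (BEF)$$

Duc and Muu [5] solved (BEF) by a splitting method of viscosity type [10]. They illustrated it on a best approximation problem constrained by linear inequalities and a nonlinear integral equation. Their convergence argument uses only the nonexpansiveness of the integral operator. We ask whether such a constraint makes the whole problem substantially easier, whatever the other constraints are, and which mappings have this effect.

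For general nonexpansive mappings, viscosity methods reach residual $O(1/k)$ after $k$ evaluations [13]. The Halpern iteration, started within distance $R$ of a fixed point, reaches $2R/(k+1)$ [9], and no deterministic method does better in high dimension [12]. Faster methods are known under additional hypotheses:

- In finite dimension, cutting plane methods have a cost that is logarithmic in the accuracy but grows with the dimension [8].
- Under a linear error bound, averaged iterations converge linearly [2].
- For nonsingular linear equations of the second kind, Krylov methods converge superlinearly [11]. Acceleration results for their nonlinear variants typically assume differentiability (see [7, 14]).

A nonexpansive integral operator may satisfy none of these hypotheses. We know of no earlier dimension-free polylogarithmic bound for such operators, even without an upper-level problem.

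We show that the deciding property is the absence of large discs of approximate fixed points. It is a nonlinear version of the Fredholm property, and we call it thinness. One thin constraint gives polylogarithmic cost (Theorem 3.1). For deterministic methods that tolerate a small inconsistency, a constraint that is not thin does not help to beat the bound $2R/(k+1)$ in the worst case (Theorem 3.2).

Several ingredients are classical. The inner procedure is a nonlinear form of the Galerkin–Krylov method. Comparing Gram–Schmidt heights with widths through a determinant is familiar from greedy reduced bases [4]. The outer loop resembles the oracle computation of an affine hull [6], and the lower bound uses the construction of [12]. The main new step is a self-improving estimate for the Galerkin iterates, proved in Lemma 3.1.

Section 2 collects three lemmas. Section 3 contains the algorithm, its analysis and the converse. Section 4 gives classes of thin mappings and returns to the example of [5].

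## 2 Preliminaries

An *$m$-disc* is a closed ball of positive radius in an $m$-dimensional affine subspace. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\operatorname{vol}(v_1,\dots,v_n)$ for the square root of the Gram determinant.

**Definition 2.1.** *Let $m\ge1$ be an integer and $0<\mu\le1$. A mapping $T:\mathcal H\to\mathcal H$ is $(m,\mu)$-thin if, for every $r>0$, every $m$-disc of radius $r$ contains a point $x$ with $\|x-Tx\|\ge\mu r$. It is thin if this holds for some $m$ and $\mu$.*

Recall [1] that if $V$ is nonexpansive and $B=I-V$, then

$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2. \tag{1}$$

If $V$ is $(1-\tau)$-Lipschitz, then $B$ is also $\tau$-strongly monotone. The first lemma is a form of Zarantonello's inequality [15].

**Lemma 2.1.** *Let $V$ be nonexpansive, $B=I-V$, and let $y=\sum_i\omega_iy_i$ be a convex combination. Then*

$$\|By\|\le\sum_i\omega_i\|By_i\|+\Big(2\sum_{i<j}\omega_i\omega_j\langle By_i-By_j,y_i-y_j\rangle\Big)^{1/2}.$$

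*Proof.* Apply the variance identity to both sides of $\sum_i\omega_i\|Vy-Vy_i\|^2\le\sum_i\omega_i\|y-y_i\|^2$. This gives

$$\Big\|Vy-\sum_i\omega_iVy_i\Big\|^2\le\sum_{i<j}\omega_i\omega_j\big(\|y_i-y_j\|^2-\|Vy_i-Vy_j\|^2\big).$$

The left side equals $\|By-\sum_i\omega_iBy_i\|^2$. Each bracket is at most $2\langle By_i-By_j,y_i-y_j\rangle$. □

The second lemma is the centroid method (see [8]).

**Lemma 2.2.** *Let $V$ be $(1-\tau)$-Lipschitz with $0<\tau\le1$, let $B=I-V$, and let $E$ be a subspace of dimension $n<\infty$. Suppose that $\|Bz\|\le\tau D$ and $0<\xi\le D$. Then at most $1+3n\ln(4D/\xi)$ evaluations of $B$ yield a point $y\in z+E$, together with $By$, such that*

$$\|y-z\|\le2D,\qquad\|P_EBy\|\le\xi.$$

*Proof.* The contraction $x\mapsto z+P_E(Vx-z)$ of $z+E$ has a fixed point $\bar y$. It satisfies $P_EB\bar y=0$, so strong monotonicity gives $\|\bar y-z\|\le D$.

Start with the ball in $z+E$ of centre $z$ and radius $2D$. At the centroid $y$ of the current body, compute $g=P_EBy$. Stop if $\|g\|\le\xi$, and otherwise intersect the body with $\{x:\langle g,x-y\rangle\le0\}$. By (1), $\langle g,y-\bar y\rangle\ge\frac12\|g\|^2$, so every cut retains the ball of radius $\xi/2$ about $\bar y$.

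By Grünbaum's theorem [3], a cut through the centroid retains at most the fraction $1-1/e$ of the volume. Comparing volumes gives the bound. □

Thinness will enter only through the next lemma.

**Lemma 2.3.** *Let $T$ be $(m,\mu)$-thin and $n\ge m$. Suppose that $\|x-Tx\|\le\sigma$ on $y+\operatorname{conv}\{0,v_1,\dots,v_n\}$. If $Q$ is an orthogonal projection and $\|Qv_s\|\le\ell$ for all $s$, then*

$$\operatorname{vol}(Qv_1,\dots,Qv_n)\le(2n/\mu)^n\,\ell^{\,m-1}\sigma^{\,n-m+1}.$$

*Proof.* Let $G:\mathbb R^n\to\mathcal H$ have columns $v_s$ and singular values $s_1\ge\dots\ge s_n$. The standard simplex of $\mathbb R^n$ contains a ball of radius $1/(2n)$. If $s_m>0$, the image of this ball contains an $m$-disc of radius $s_m/(2n)$. Hence $s_m\le2n\sigma/\mu$.

The last $n-m+1$ singular values of $QG$ are therefore at most $2n\sigma/\mu$, and the others are at most $\sqrt n\,\ell$. The volume is their product. □

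## 3 The Algorithm and its Complexity

**Assumption**

(H1) $f(x,x)=0$ and $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ for all $x,y$, where $\beta>0$.

(H2) Each $f(x,\cdot)$ is convex and differentiable, and $H(x):=\nabla_2f(x,x)$ is $L$-Lipschitz.

(H3) $T_1,\dots,T_N$ are nonexpansive, and $T_1$ is $(m,\mu)$-thin.

Convexity gives $f(x,y)\ge\langle Hx,y-x\rangle$, so $H$ is $\beta$-strongly monotone. Put $\alpha=L^2/\beta$. As in [5], $I-H/\alpha$ is $(1-\gamma)$-Lipschitz with $\gamma=1-\sqrt{1-\beta^2/L^2}$.

Given $x^0\in\mathcal H$ and $R>0$, define

$$S_\delta:=\{p:\ \|p-x^0\|\le R,\ \ \|p-T_jp\|\le\delta R\ \ \forall j\}.$$

This set contains every point of $S$ within distance $R$ of $x^0$. The substitution $x=x^0+Rx'$, with $f$ divided by $R^2$, preserves $\beta,L,m,\mu$. We therefore describe and analyse the algorithm with $x^0=0$ and $R=1$. Write $A_j=I-T_j$ and $A=A_1$.

The inner procedure evaluates only $T_1$.

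**PROCEDURE 1.** The input $(z,a,\theta,Y)$ consists of two points, a number and a finite-dimensional subspace, with

$$0<\theta\le\tfrac12,\qquad\|z-a\|\le4,\qquad\|Az\|\le16\theta. \tag{2}$$

Put $Bx:=(1-\theta)Ax+\theta(x-a)$ and $E_0:=Y$. For $k=0,1,\dots$, apply Lemma 2.2 on $z+E_k$ with $\tau=\theta$, $D=20$, $\xi=2^{-12}\theta^2$, and call the resulting point $z^k$.

If $\|Bz^k\|\le\theta/2$, return $y:=z^k$ and $w:=Bz^k/\theta$. Otherwise set $E_{k+1}:=E_k+\operatorname{span}\{Bz^k\}$.

Lemma 2.2 applies because $I-B$ is $(1-\theta)$-Lipschitz and $\|Bz\|\le20\theta$. The output satisfies

$$\frac{1-\theta}{\theta}Ay=a-y+w,\qquad\|w\|\le\tfrac12,\qquad\|P_Yw\|\le\theta. \tag{3}$$

Throughout, let

$$\nu:=\frac{\log(3m)}{\log(3/2)}.$$

**Lemma 3.1.** *Assume (H3), (2) and $\dim Y\le2m$. Then Procedure 1 stops after $O\big(m^{14}\mu^{-12}(\log_2\frac1\theta)^{2\nu+1}\big)$ evaluations of $T_1$, with an absolute implied constant.*

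*Proof.* Put $r^k=Bz^k$ and $\rho_k=\|r^k\|$, and suppose that $\rho_k>\theta/2$ for $0\le k\le K$. We bound $K$ in three steps.

*Step 1: Each iterate lies away from the earlier subspaces.* Let $s^k=r^k-P_{E_k}r^k$, which is nonzero, and let $e_k=-s^k/\|s^k\|$. Then $E_{k+1}$ is the orthogonal sum of $E_k$ and $\mathbb Re_k$. For $i<j\le K$ put

$$h_{ij}=\langle e_i,z^j-z\rangle,\qquad\Delta_{ij}=\langle r^i-r^j,z^i-z^j\rangle.$$

We have $s^j\perp z^i-z^j$, $s^i\perp z^i-z$ and $\|z^i-z^j\|\le80$. Therefore

$$\big|\Delta_{ij}-\|s^i\|h_{ij}\big|\le160\,\xi\le\tfrac14\rho_i\rho_j.$$

Since $r^i\in E_j$, we also have $\langle r^i,r^j\rangle\le\rho_i\xi\le\frac14\rho_i\rho_j$. Thus (1) gives $\Delta_{ij}\ge\frac34\rho_i\rho_j$. As $\|s^i\|\le\rho_i$, it follows that

$$h_{ij}\ge\tfrac12\rho_j,\qquad\Delta_{ij}\le2\rho_ih_{ij}. \tag{4}$$

In particular, for $k<j\le K$,

$$d_k(j):=\operatorname{dist}(z^j-z,E_k)=\Big(\sum_{k\le i<j}h_{ij}^2\Big)^{1/2}\ge\tfrac12\sqrt{j-k}\;\rho_j. \tag{5}$$

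Say that $\mathcal P(n,\Lambda)$ holds if, for every $k\ge0$ with $k+n\le K$, some $j\in(k,k+n]$ satisfies $d_k(j)\ge\Lambda\rho_j$. By (5), $\mathcal P(n,\frac12\sqrt n)$ holds for every $n\ge1$.

*Step 2: The estimate improves itself.* Let $c=1200m/\mu$. We claim that, for $\Lambda\ge1$,

$$\mathcal P(n,\Lambda)\ \Longrightarrow\ \mathcal P\big(3mn,(\Lambda/c)^{3/2}\big). \tag{6}$$

Put $q=3m$ and fix $k$ with $k+qn\le K$. For $s=1,\dots,q$, let $k_s=k+(s-1)n$ and choose $j_s\in(k_s,k_s+n]$ with $d_{k_s}(j_s)\ge\Lambda\rho_{j_s}$. Write

$$y_s=z^{j_s},\quad\varrho_s=\rho_{j_s},\quad Q=I-P_{E_k},\quad w_s=\frac{Q(y_s-z)}{\varrho_s},\quad\Gamma=\max_s\|w_s\|.$$

Since $\|w_s\|=d_k(j_s)/\rho_{j_s}$, it suffices to prove $\Gamma\ge(\Lambda/c)^{3/2}$.

The vectors $w_1,\dots,w_{s-1}$ belong to $E_{k_s}$, and $\operatorname{dist}(w_s,E_{k_s})\ge\Lambda$. Hence $\Gamma\ge1$ and $\operatorname{vol}(w_1,\dots,w_q)\ge\Lambda^q$.

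Choose $b$ so that $\varrho:=\varrho_b$ is the least of the $\varrho_s$, and set

$$v_s=\frac{\varrho}{\varrho_s}(y_s-y_b)\qquad(s\ne b).$$

Then $Qv_s=\varrho\big(w_s-(\varrho/\varrho_s)w_b\big)$. Subtracting multiples of $w_b$ from the other $w_s$ does not change $\operatorname{vol}(w_1,\dots,w_q)$. Consequently

$$\|Qv_s\|\le2\varrho\Gamma,\qquad\operatorname{vol}(Qv_s:s\ne b)\ge\varrho^{\,q-1}\Lambda^q/\Gamma. \tag{7}$$

Next we bound the residual on the simplex $y_b+\operatorname{conv}\{0,v_s:s\ne b\}$. Each of its points is a convex combination $y=\sum_s\omega_sy_s$ with $\sum_{s\ne b}\omega_s\varrho_s\le\varrho$, and hence with $\sum_s\omega_s\varrho_s\le2\varrho$. For $s<t$, (4) and (5) give

$$\Delta_{j_sj_t}\le2\varrho_s\,d_k(j_t)\le2\Gamma\varrho_s\varrho_t.$$

By Lemma 2.1, $\|By\|\le2\varrho+\sqrt{8\Gamma}\,\varrho\le5\varrho\sqrt\Gamma$. Since $\|y-a\|\le44$ and $\theta<2\varrho$,

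$$\|Ay\|\le2\big(\|By\|+44\theta\big)\le200\varrho\sqrt\Gamma.$$

Now apply Lemma 2.3 to the $3m-1$ vectors $v_s$ and compare with (7). The powers of $\varrho$ cancel, leaving

$$\Lambda^{3m}\le\Gamma\,(6m/\mu)^{3m-1}(2\Gamma)^{m-1}\big(200\sqrt\Gamma\big)^{2m}\le c^{3m}\Gamma^{2m}.$$

This proves (6).

*Step 3: Counting.* Put $n_l=(3m)^l\lceil16c^6\rceil$ and $\Lambda_l=c^3\,2^{(3/2)^l}$. Step 1 gives $\mathcal P(n_0,\Lambda_0)$, and (6) then gives $\mathcal P(n_l,\Lambda_l)$ for all $l$.

Take the least $l\ge0$ with $(3/2)^l\ge\log_2\frac1\theta$. If $K\ge n_l$, some $j$ satisfies

$$40\ge d_0(j)\ge\Lambda_l\,\theta/2\ge c^3/2,$$

which is impossible. The procedure therefore stops at an index at most $n_l=O\big(m^7\mu^{-6}(\log_2\frac1\theta)^\nu\big)$. By Lemma 2.2, iteration $k$ costs $O\big((m+k)\log_2\frac1\theta\big)$ evaluations. Summing over $k$ completes the proof. □

The main algorithm works with the residual of the iteration mapping of [5],

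$$Wx:=\frac{1-\lambda}{N}\sum_{j=1}^NA_jx+\frac\lambda\alpha Hx.$$

Here $I-W$ is $(1-\gamma\lambda)$-Lipschitz. We solve the projection of $Wx=0$ on a small affine subspace through approximate fixed points of $T_1$. Procedure 1 then either shows that the remaining residual is harmless or supplies a new direction.

**ALGORITHM 1.** Choose $\lambda\in\{2^{-1},2^{-2},\dots\}$ and put $\eta=\lambda^5$, $\theta=\eta^{12}$, $\delta=\eta^{14}$.

(a) Start with $z=0$. For $\theta'=\frac12,\frac14,\dots,\delta$, replace $z$ by the point $y$ that Procedure 1 returns on $(z,0,\theta',\{0\})$. Keep the final $z$ fixed and set $Y=\{0\}$.

(b) Apply Lemma 2.2 to $W$ on $z+Y$ with $\tau=\gamma\lambda$, $D=\lambda^{-2}$, $\xi=\eta$. Call the resulting point $x$, and put $u_0=-(I-P_Y)Wx$.

(c) For $i=0,1,\dots$:

- If $\|u_i\|\le\eta\|u_0\|$, stop and output $x_\lambda:=x$.
- Otherwise run Procedure 1 on $(z,\ z+u_i/\|u_i\|,\ \theta,\ Y)$ to obtain $(y,w)$.
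- If $\|y-z\|>\eta$, replace $Y$ by $Y+\operatorname{span}\{y-z\}$ and go to (b). If not, set $u_{i+1}=-\|u_i\|(I-P_Y)w$.

**Theorem 3.1.** *Assume (H1)–(H3), and let $M=\|Hx^0\|/R$. There is $\lambda_0>0$, depending only on $m,\mu,\beta,L,M$, with the following property. If $\lambda\le\lambda_0$ and $S_\delta\ne\emptyset$, where $\delta=\lambda^{70}$, then Algorithm 1 is well defined and stops. Moreover:*

*(i) For all $j$ and all $y\in S_\delta$,*

$$\|x_\lambda-T_jx_\lambda\|\le(2+M/L)R\sqrt{N\lambda},\qquad f(x_\lambda,y)\ge-2\alpha R^2\lambda.$$

*(ii) With an absolute constant $C$, the mapping $T_1$ is evaluated at most*

$$(2m/\mu)^C\big(\log_2\tfrac1\lambda\big)^{2\nu+2}$$

*times, and each of $H,T_2,\dots,T_N$ at most $Cm^2\log_2\frac1\lambda$ times.*

*(iii) If $S\neq\emptyset$ and the solution $x^*$ of (BEF) satisfies $\|x^*-x^0\|\le R$, then $x_\lambda\to x^*$ strongly as $\lambda\to0$.*

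*Proof.* Normalize $x^0=0$ and $R=1$. Choose $\lambda_0$ so that

$$\lambda_0\le\frac{\mu}{128m},\qquad\frac{\gamma}{\lambda_0}\ge6+\frac{M+4L}{\alpha}.$$

Let $p\in S_\delta$ be arbitrary. The argument has four steps.

*Step 1: The base point.* Initially $\|Az\|\le\|Ap\|+2\|p\|\le3$, so the first call in (a) satisfies (2). Consider a call with parameter $\theta'\ge\delta$. Its operator $B$ is $\theta'$-strongly monotone, and $\|Bp\|\le2\theta'$. Its output therefore satisfies $\|y-p\|\le\frac52$. Hence $\|y\|\le\frac72$ and, by (3), $\|Ay\|\le8\theta'$. So the next call again satisfies (2). At the end of (a),

$$\|z-p\|\le\tfrac52,\qquad\|Az\|\le8\delta. \tag{8}$$

All calls in (c) thus satisfy (2). Also $\|Wz\|\le6+(M+4L)/\alpha\le\gamma/\lambda$, so Lemma 2.2 applies in (b). Since $W$ is $2$-Lipschitz, the point $x$ obtained there satisfies

$$\|P_YWx\|\le\eta,\qquad\|x-p\|\le3\lambda^{-2},\qquad\|u_0\|\le\|Wx\|\le5\lambda^{-2}. \tag{9}$$

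*Step 2: The subspace $Y$ is enlarged fewer than $2m$ times.* For a call in (c), put

$$d=y-z,\qquad g=\frac{u_i}{\|u_i\|}+(I-P_Y)w.$$

Then $g\perp Y$, $\|g\|\le\frac32$, and (3) becomes

$$\frac{1-\theta}{\theta}Ay=g+P_Yw-d. \tag{10}$$

Suppose that $\|d\|>\eta$. Monotonicity and (8) give $\langle Ay,d\rangle\ge-8\delta\|d\|$. Since $\theta+8\delta/\theta\le\eta/4$, taking the inner product of (10) with $d$ yields

$$\|d\|^2\le\tfrac32\operatorname{dist}(d,Y)+\tfrac14\|d\|^2.$$

Thus $\operatorname{dist}(d,Y)\ge\frac12\|d\|^2$. It follows, using (3) for the last bound, that

$$\operatorname{dist}(d,Y)\ge\tfrac12\eta^2,\qquad\|d\|\le2,\qquad\|Ay\|\le7\theta.$$

Assume that $2m$ enlargements occur, with directions $d_1,\dots,d_{2m}$. Then $\operatorname{vol}(d_1,\dots,d_{2m})\ge(\eta^2/2)^{2m}$. By Lemma 2.1, the norm of $A$ on $z+\operatorname{conv}\{0,d_1,\dots,d_{2m}\}$ is at most $7\theta+\sqrt{56\theta}\le15\sqrt\theta$. Lemma 2.3 with $Q=I$ gives

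$$(\eta^2/2)^{2m}\le(4m/\mu)^{2m}\,2^{m-1}(15\sqrt\theta)^{m+1}\le\big(60m\,\theta^{1/4}/\mu\big)^{2m}.$$

As $\theta^{1/4}=\eta^3$, this forces $\eta\ge\mu/(120m)$, contrary to the choice of $\lambda_0$.

So (b) is executed at most $2m$ times. Since $\|u_{i+1}\|\le\frac12\|u_i\|$, each execution is followed by at most $\log_2\frac1\eta$ calls of Procedure 1. The algorithm therefore stops after $O(m\log_2\frac1\lambda)$ calls in all, each with parameter at least $\lambda^{70}$. Each execution of (b) evaluates $W$ at most $O(m\log_2\frac1\lambda)$ times. Assertion (ii) follows from Lemma 3.1, because $70^{2\nu}$ is a fixed power of $3m$.

*Step 3: The inequality at termination.* In the last run of (c), every call has $\|d\|\le\eta$, so $\|p-y\|\le3$. Monotonicity gives $\langle Ay,p-y\rangle\le3\delta$. By (10),

$$\langle g,p-z\rangle=\langle g,p-y\rangle+\langle g,d\rangle\le3\Big(\frac\delta\theta+\theta+\eta\Big)+\frac32\eta\le11\eta.$$

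We have $u_i-u_{i+1}=\|u_i\|g$ and $\sum_i\|u_i\|\le2\|u_0\|$. Summing over $i$, and using (8) and the stopping rule for the last term, we obtain

$$\langle u_0,p-z\rangle\le25\eta\|u_0\|.$$

Since $x-z\in Y$ and $u_0\perp Y$, (9) gives

$$\langle Wx,x-p\rangle=\langle P_YWx,x-p\rangle+\langle u_0,p-z\rangle\le128\,\eta\lambda^{-2}\le\lambda^2.$$

By (1), $\langle A_jx,x-p\rangle\ge\frac12\|A_jx-A_jp\|^2-\delta\|x-p\|$, and $\delta\|x-p\|\le\lambda^2$. Hence

$$\frac1{4N}\sum_{j=1}^N\|A_jx-A_jp\|^2+\frac\lambda\alpha\langle Hx,x-p\rangle\le2\lambda^2. \tag{11}$$

*Step 4: Accuracy and strong convergence.* By (11), $f(x,p)\ge\langle Hx,p-x\rangle\ge-2\alpha\lambda$. Strong monotonicity gives

$$\langle Hx,x-p\rangle\ge\beta\|x-p\|^2+\langle Hp,x-p\rangle\ge-\frac{(M+L)^2}{4\beta}. \tag{12}$$

Inserting this in (11) and using $\alpha\beta=L^2$, we get

$$\|A_jx\|\le\delta+\sqrt{N\big(8\lambda^2+(1+M/L)^2\lambda\big)}\le(2+M/L)\sqrt{N\lambda}.$$

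This proves (i).

For (iii), take $p=x^*$ in (11) and (12):

$$\beta\|x_\lambda-x^*\|^2+\langle Hx^*,x_\lambda-x^*\rangle\le2\alpha\lambda.$$

Thus $\{x_\lambda\}$ is bounded. By (i) and the demiclosedness principle [1], its weak cluster points lie in $S$. Since $x^*$ minimizes $f(x^*,\cdot)$ on the convex set $S$, we have $\langle Hx^*,y-x^*\rangle\ge0$ for $y\in S$. Therefore $\liminf\langle Hx^*,x_\lambda-x^*\rangle\ge0$, and $x_\lambda\to x^*$. □

We turn to the converse, in which the method may know $T_1$ completely.

**Theorem 3.2.** *Let $N=2$, and let $T_1$ be nonexpansive and not thin. For every integer $n\ge0$ and every $\delta>0$ there are $x^0$ and $R$ with the following property. For each deterministic method that evaluates $T_2$ at most $n$ times, there is an affine nonexpansive $T_2$ with $S_\delta\ne\emptyset$ for which the output $x$ satisfies*

$$\|x-T_2x\|\ge\frac{2R}{n+1}.$$

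*Proof.* Put $k=n+1$. Since $T_1$ is not thin, there is a $2k$-disc, with some centre $x^0$ and radius $R$, on which $\|x-T_1x\|\le\delta R$. Normalize so that it is the unit ball of a subspace $E$. We place the example of [12] in this disc.

We may assume that the method queries $T_2$ at $x_1,\dots,x_n$ and outputs $x_k$. When $x_i$ is announced, choose a unit vector $e_i\in E$ orthogonal to $x_1,\dots,x_i$ and $e_1,\dots,e_{i-1}$. Define

$$T_2x=\frac2{\sqrt k}e_1+\sum_{l<k}\langle x,e_l\rangle e_{l+1}-\langle x,e_k\rangle e_1.$$

Since $x_i\perp e_l$ for $l\ge i$, the answer $T_2x_i$ depends only on $e_1,\dots,e_i$. The construction is therefore consistent.

The mapping $T_2$ is nonexpansive and fixes the unit vector $p=k^{-1/2}\sum_le_l\in E$, so $p\in S_\delta$. Finally, $x_k\perp e_k$ gives $\langle T_2x_k-x_k,p\rangle=2/k$. □

For a nonexpansive $T_1$, define $n(\varepsilon)$ as the least $n$ for which there are $\delta>0$ and a deterministic method with this guarantee: for all $x^0$, $R$ and nonexpansive $T_2$ with $S_\delta\ne\emptyset$, it uses at most $n$ evaluations of $T_1,T_2$ and returns $x$ with $\max_j\|x-T_jx\|\le\varepsilon R$.

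**Corollary 3.1.** *If $T_1$ is $(m,\mu)$-thin, then $n(\varepsilon)=O\big((\log\frac1\varepsilon)^{2\nu+2}\big)$ as $\varepsilon\to0$. If $T_1$ is not thin, then $n(\varepsilon)\ge2/\varepsilon-1$ for every $\varepsilon>0$.*

*Proof.* For the first claim, use Theorem 3.1 with $f(x,y)=\langle x-x^0,y-x\rangle$ and $\varepsilon^2/16<\lambda\le\varepsilon^2/8$. Here $\beta=L=1$ and $M=0$, so $\lambda_0$ does not depend on $x^0$ or $R$. The second claim follows from Theorem 3.2. □

**Remark 3.1.** We count exact evaluations of the mappings, not the arithmetic needed for centroids. No rate is claimed for $\|x_\lambda-x^*\|$. The tolerance $\delta>0$ matters in the converse: if $Fix(T_1)$ were a single known point and exact consistency were promised, there would be nothing to compute.

## 4 Special Cases

We describe two sources of thin mappings. The first explains the relation to error bounds and to the Fredholm property.

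**Lemma 4.1.** *(i) Suppose that $\|x-Tx\|\ge\mu\operatorname{dist}(x,Z)$ for all $x$, where $0<\mu\le1$ and $Z$ is an affine subspace of dimension $d<\infty$. Then $T$ is $(d+1,\mu)$-thin.*

*(ii) An affine nonexpansive mapping $Tx=Ux+b$ with a fixed point is thin if and only if $I-U$ has finite-dimensional kernel and closed range.*

*Proof.* (i) Every $(d+1)$-disc of radius $r$ has a diameter orthogonal to $Z$. One of its endpoints lies at distance at least $r$ from $Z$.

(ii) Sufficiency follows from (i) with $Z=Fix(T)$. Conversely, let $T$ be $(m,\mu)$-thin. Discs centred at a fixed point show that the spectral subspace of $(I-U)^*(I-U)$ for $[0,\mu^2/4]$ has dimension less than $m$. So $I-U$ is bounded below on a closed subspace of finite codimension, which gives both properties. □

**Remark 4.1.** A nonlinear thin mapping need not have an error bound, and it need not contract locally. Let $\psi$ be the odd continuous function that equals $2^{k-1}$ on $[2^k,3\cdot2^{k-1}]$ and has slope $1$ on $[3\cdot2^{k-1},2^{k+1}]$, for $k\in\mathbb Z$. On $\ell_2$ put

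$$Tx=\big(\sin x_0,\ x_1-\psi(x_1),\ x_2-\psi(x_2),\dots\big).$$

This mapping is nonexpansive. Since $|\psi(t)|\ge|t|/3$, it is $(2,\frac13)$-thin by Lemma 4.1(i). It has no linear error bound at its unique fixed point $0$. It also acts as a translation on discs of every dimension arbitrarily close to $0$.

The second source is the class of Urysohn operators on $L_2[0,1]$,

$$(Jx)(t)=g(t)+\int_0^1F(t,s,x(s))\,ds.$$

We assume that $g\in L_2[0,1]$, that $F$ is measurable and that $F(\cdot,\cdot,0)$ is square integrable.

**Lemma 4.2.** *Suppose that $|F(t,s,\zeta)-F(t,s,\zeta')|\le\kappa(t,s)|\zeta-\zeta'|$ with $\kappa\in L_2([0,1]^2)$. Then $J$ is $\big(m,\,1-\|\kappa\|_2/\sqrt m\big)$-thin for every integer $m>\|\kappa\|_2^2$.*

*Proof.* Take an $m$-disc with centre $a$, radius $r$ and orthonormal directions $\varphi_1,\dots,\varphi_m$. Put $\Phi(s)=(\varphi_1(s),\dots,\varphi_m(s))$. Let $u$ be uniform on the unit sphere of $\mathbb R^m$, and let $\varphi_u(s)=u\cdot\Phi(s)$. Since $\mathbb Eu=0$,

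$$\mathbb E\langle J(a+r\varphi_u),\varphi_u\rangle=\iint\mathbb E\Big[h_{t,s}\big(r\,u\cdot\Phi(s)\big)\;u\cdot\Phi(t)\Big]\,ds\,dt,$$

where $h_{t,s}(\zeta)=F(t,s,a(s)+\zeta)-F(t,s,a(s))$.

By reflection symmetry, the component of $\Phi(t)$ orthogonal to $\Phi(s)$ contributes nothing to the expectation. Moreover $|h_{t,s}(\zeta)|\le\kappa(t,s)|\zeta|$ and $\mathbb E(u\cdot\Phi(s))^2=|\Phi(s)|^2/m$. The integrand is therefore at most $\frac rm\kappa(t,s)|\Phi(s)\cdot\Phi(t)|$.

Orthonormality gives $\iint|\Phi(s)\cdot\Phi(t)|^2\,ds\,dt=m$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big\langle(I-J)(a+r\varphi_u),\varphi_u\big\rangle\ge r\big(1-\|\kappa\|_2/\sqrt m\big).$$

Since $\|\varphi_u\|=1$, some point of the disc has residual at least this large. □

Theorem 3.1 thus applies whenever one constraint is a nonexpansive Urysohn operator of this kind.

**An illustrative example.** The example of [5] asks for the point nearest to $x^g$ among the solutions of $x=Jx$ that satisfy finitely many linear inequalities. Its kernel satisfies

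$$0\le F(t,s,\zeta)-F(t,s,\zeta')\le\zeta-\zeta'\qquad(\zeta'\le\zeta).$$

We may take $\kappa\equiv1$. Then $J$ is nonexpansive and, by Lemma 4.2, $(2,1-1/\sqrt2)$-thin. Only the Lipschitz bound is used here, so $F$ need not be increasing.

Let $T_1=J$, let the other $T_j$ be the projections onto the half-spaces, and let $f(x,y)=\langle x-x^g,y-x\rangle$. Suppose that the problem is feasible and that a ball containing its solution is known. For $m=2$ we have $2\nu+2<11$. Algorithm 1 therefore makes all residuals, and the equilibrium gap on that ball, at most $\varepsilon$ with $O(\log^{11}\frac1\varepsilon)$ evaluations of $J$ and $O(\log\frac1\varepsilon)$ projections onto each half-space.

For comparison, take $F=0$, $g=0$, $x^g\ne0$ and no inequalities. The method of [5] with $\alpha=1$ gives $x^{k+1}=\lambda_kx^g$, where $\sum_k\lambda_k=\infty$. Even in this case its residuals are not summable.

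## 5 Conclusion

Under (H1)–(H3), and given a ball containing the solution, the residuals and the equilibrium gap of (BEF) on that ball can be reduced to $\varepsilon$ with polylogarithmically many evaluations in any dimension. For deterministic methods that tolerate a small inconsistency, thinness characterizes the constraints that have this effect uniformly over starting balls and further constraints. Nonexpansive Urysohn operators with square integrable Lipschitz kernels belong to this class. We do not claim that the exponent $2\nu+2$ is optimal, and we do not know whether it can be made independent of $m$.
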